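# Covariance Decomposition into Sparse Markov and Independence Domains: The Complexity of Identifiability and Recovery with Arbitrary Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

We study covariance matrices of the form $\Sigma=J^{-1}+R$, where the precision matrix $J$ and the residual covariance $R$ are sparse. We first determine how hard it is to tell whether the two sparsity patterns make the decomposition unique for almost all parameters. This problem is complete for the universal theory of the reals, and hence coNP-hard. It remains so when the Markov graph has bounded degree and the independence graph is a disjoint union of bounded stars. We then show that estimation needs no identifiability condition. For all bounded-degree patterns, under eigenvalue bounds alone, a polynomial-time method estimates $\Sigma$ in operator norm at the rate $\sqrt{\log p/n}$, where $p$ is the dimension and $n$ the sample size. Finally, under a local expansion condition on the Markov graph, we recover both components and both unknown supports from $O(\log p)$ samples. No relation between the supports, signs or entries of the two components is assumed.

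**Keywords:** Covariance decomposition, Gaussian graphical models, generic identifiability, theory of the reals, sparsistency.

## 1. Introduction

Sparsity of a precision matrix expresses conditional independence, and sparsity of a covariance matrix expresses marginal independence. The two occur together when a Markov field is observed through noise that is correlated between a few pairs of sensors. The observed covariance is then $\Sigma=J^{-1}+R$, and in general neither $\Sigma$ nor its inverse is sparse.

Janzamin and Anandkumar (2012) asked when the two components can be separated, and how many samples this takes. They gave a convex program that succeeds when the components are closely coupled. The residual must be supported exactly on the Markov edges of largest magnitude, with the opposite signs, and mutual incoherence must hold. In particular, all Markov edges carrying a residual must have exactly the same strength. This paper studies the two questions without that coupling.

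### Summary of Contributions

Our main result is that generic identifiability of the decomposition is $\forall\mathbb R$-complete, even for graphs of bounded degree (Theorem 1). Thus no criterion that can be checked in polynomial time is both necessary and sufficient, unless P = NP. The input consists only of two graphs, so the reduction cannot choose any numerical value. It must carry out exact arithmetic using unknown generic parameters, each of which is involved in boundedly many equations.

The remaining results show what is possible despite this barrier. A small-set expansion condition on the Markov graph makes the true decomposition the unique sparsest one, for every sparse residual (Theorem 2). Without any condition on the graphs beyond sparsity, $\Sigma$ can be estimated at the same rate in $n$ and $p$ as a purely Markov model (Theorem 3). Under expansion, both supports can be recovered (Theorem 4).

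Choi et al. (2010) combined the two kinds of sparsity in multiresolution models. Katiyar et al. (2019) studied trees with diagonal $R$, and Zahin et al. (2022) recovered general graphs with diagonal $R$ up to an equivalence class. Bounds for thresholding and for sparse precision estimation (Bickel & Levina, 2008; Cai et al., 2011) apply here only through approximate sparsity, which gives slower rates.

The closest hardness result is by Dörfler et al. (2024). They prove $\forall\mathbb R$-hardness of uniqueness in linear structural equation models when a numerical covariance matrix is part of the input. Our arithmetic gadgets are in the tradition of Mnëv (1988), and we adapt a repeated-squaring device from Schaefer and Štefankovič (2024). The idea of identifying a matrix through its sparsest vectors comes from Spielman et al. (2012) and Anandkumar et al. (2013). Our expansion condition is close to the one in the latter paper.

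## 2. Background and Problem Statement

**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The $j$th largest absolute entry of a vector $x$ is $|x|_{(j)}$. The column $v$ of a matrix $J$ is $J_v$.

### 2.1. Gaussian Graphical Models

A symmetric matrix is *supported on* a graph if its off-diagonal entries vanish on all non-edges. Its diagonal is unrestricted. Given graphs $G_M,G_R$ on $p\ge2$ vertices, we consider

$$\Sigma=C+R,\qquad C=J^{-1},\tag{1}$$

with $J\succ0$ supported on $G_M$ and $R\succ0$ supported on $G_R$. Theorems 2–4 do not use positivity of $R$, so they also cover residuals with zero diagonal.

Degrees and neighborhoods refer to $G_M$. We write $N[T]$ for the set $T$ together with its neighbors, and $\partial T=N[T]\setminus T$. The set $\partial_1T\subseteq\partial T$ consists of the vertices with exactly one neighbor in $T$.

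### 2.2. Problem Statement

**Definition 1** (Generic Identifiability). *The pair $(G_M,G_R)$ is generically identifiable if, for Lebesgue-almost every $(J,R)$ supported on these graphs, no other such pair gives the same $\Sigma$.*

**Identifiability Problem:** Given $(G_M,G_R)$, decide whether it is generically identifiable.

**Estimation Problem:** Given $n$ independent samples from $\mathcal N(0,\Sigma)$, with both graphs unknown, estimate $\Sigma$ and, when possible, $J$ and $R$.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of polynomial systems. The class $\forall\mathbb R$ consists of their complements, and contains coNP.

## 3. Analysis under Exact Statistics

### 3.1. Assumptions under Exact Statistics

Our positive results use the following conditions.

**(A.0)** $G_M$ has maximum degree at most $d$, and each row of $R$ has at most $s\ge1$ nonzero entries. Put
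$$k=d+1,\qquad m=ks+1,\qquad t=2m.$$

**(A.1)** Every vertex set $T$ with $2\le|T|\le t$ satisfies $|\partial T|>\max_{v\in T}\deg v$.

**(A.1⁺)** The same inequality holds with $\partial_1T$ in place of $\partial T$.

Condition (A.1) forces every degree to be at least two. Indeed, a vertex of smaller degree violates it when paired with its neighbor, or with any vertex if it is isolated.

Condition (A.1⁺) holds if the minimum degree is at least three and the girth exceeds $2t$. The edges meeting $T$ then form a forest with at least $2+\sum_{v\in T}(\deg v-2)$ leaves, all in $\partial_1T$. It also holds with high probability for random $d$-regular graphs with fixed $d\ge5$ and $s$. There, subgraphs of bounded size have no more edges than vertices, which gives at least $|T|(d-2)>d$ leaves.

### 3.2. Formulation of the Optimization Program

With unknown graphs, some parsimony requirement is needed. Moving a little variance from $C_{vv}$ to $R_{vv}$ always gives another decomposition, in which $N[v]$ becomes a clique. We therefore consider

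$$\min_{J'\succ0,\;R'}\ \#\{(i,j):J'_{ij}\ne0\}\quad\text{s.t.}\quad J'^{-1}+R'=\Sigma,\ \text{ each row of $R'$ is $s$-sparse}.\tag{2}$$

Our analysis starts from the identity $\Sigma J_v=e_v+RJ_v$. Each column of $J$ is a sparse vector whose image under $\Sigma$ is sparse. Conversely, if $w$ and $\Sigma w$ are sparse, then $w=J(\Sigma w-Rw)$ is a sparse combination of columns of $J$. The next definition separates single columns from other combinations.

**Definition 2** (Margin). *$J$ has margin $\tau\in(0,1]$ if $|J_{ij}|\ge\tau$ whenever $j\in N[i]$, and every vertex $v$ and $t$-sparse vector $x$ satisfy*

$$|Jx|_{(\deg v+2)}\ \ge\ \tau\min\Big\{|x_v|,\ \max_{a\ne v}|x_a|\Big\}.\tag{3}$$

**Lemma 1.** *Assume (A.0).*

*a) Under (A.1), almost every $J$ supported on $G_M$ has a positive margin.*

*b) Under (A.1⁺), suppose that the eigenvalues of $J$ lie in $[1/\Lambda,\Lambda]$ and all edge entries have magnitude at least $\kappa$, where $0<\kappa\le1/\Lambda$. Then $J$ has margin $(\kappa/(2\Lambda k))^t$.*

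### 3.3. Guarantees and Main Results

All proofs are in the appendices.

**Theorem 1** (Complexity of Identifiability). *The identifiability problem is $\forall\mathbb R$-complete. For an absolute constant $\Delta$, it remains so when $G_M$ has maximum degree at most $\Delta$ and $G_R$ is a disjoint union of stars with at most $\Delta$ edges each.*

**Theorem 2** (Uniqueness of Decomposition). *Assume (A.0) and (A.1), and let $J$ have a positive margin. Then $(J,R)$ is the unique solution of (2).*

By Lemma 1, Theorem 2 covers almost every $J$ under (A.1), and every $J$ with nonzero edge entries under (A.1⁺). In both cases it holds for all sparse residuals simultaneously.

## 4. Sample Analysis of the Algorithm

### 4.1. Optimization Program

The algorithm receives the sample covariance $\widehat\Sigma$, the bounds $d,s$, and the eigenvalue bound $\Lambda$ in (A.2) below. Set $\varepsilon=c_0\Lambda\sqrt{\log p/n}$ for a sufficiently large absolute constant $c_0$.

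**Step 1: list sparse relations.** Form a graph $\widehat G$ by joining $i$ and $j$ if $|\widehat\Sigma_{li}|,|\widehat\Sigma_{lj}|>2\varepsilon$ for some $l$. Let $\mathcal W$ contain every nonzero $w\in(\varepsilon/\Lambda)\mathbb Z^p$ such that:

- $\|w\|\le1$;
- its support has size at most $k$ and is connected in $\widehat G$;
- at most $m$ entries of $\widehat\Sigma w$ exceed $5\sqrt k\,\varepsilon$ in magnitude.

Let $u_w$ retain those entries of $\widehat\Sigma w$ and be zero elsewhere. Put $S_w=\operatorname{supp}w\cup\operatorname{supp}u_w$.

**Step 2: estimate $\Sigma$.** Find weights $\mu_w\ge0$ satisfying the convex constraints

$$F:=\sum_w\mu_www^T\succeq\frac{I}{8k\Lambda^4},\qquad \sum_{w:\,i\in S_w}\mu_w\le4km\quad\text{for all }i.\tag{4}$$

Output the symmetric part $\widetilde\Sigma$ of $\big(\sum_w\mu_wu_ww^T\big)F^{-1}$.

**Step 3: select a basis.** Scan $\mathcal W$ in order of increasing support size. Keep a vector if its distance from the span of those already kept is at least $1/(2\Lambda^2)$. Let $W$ have the kept vectors as columns.

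**Step 4: label and scale.** For each column $w$ of $W$, let $y^T$ be the corresponding row of $W^{-1}$. Choose a vertex $i$ and a scalar $c\in\varepsilon\mathbb Z\cap[-2\Lambda,2\Lambda]$ minimizing $|\widehat\Sigma_i-cy|_{(s+1)}$. Set $\widehat J_i=w/c$. Finally, symmetrize $\widehat J$ and put $\widehat R=\widehat\Sigma-\widehat J^{-1}$.

### 4.2. Assumptions under Sample Statistics

**(A.2)** For some $\Lambda\ge1$, we have $\Lambda^{-1}I\preceq J\preceq\Lambda I$ and $\|R\|\le\Lambda$.

### 4.3. Guarantees and Main Results

**Theorem 3** (Estimation without Identifiability). *Assume only (A.0) and (A.2), and let $n\ge4c_0^2k^2\Lambda^4\log p$. With probability at least $1-1/p$, program (4) is feasible and every solution gives*

$$\|\widetilde\Sigma-\Sigma\|\le96c_0k^2m^2\Lambda^5\sqrt{\frac{\log p}{n}}.$$

*On this event the running time is $\operatorname{poly}(n,p)\,(n/\log p)^{O(k)}$.*

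**Theorem 4** (Recovery of Both Components). *Assume (A.0)–(A.2), and let $J$ have margin $\tau$. Put $K=(\Lambda m/\tau)^{c_1}$ for a sufficiently large absolute constant $c_1$. If $n\ge K^2\log p$, then with probability at least $1-1/p$:*

*a) $\widehat J$ has the same support and signs as $J$.*

*b) Both $\|\widehat J-J\|$ and $\|\widehat R-R\|_\infty$ are at most $\eta:=K\sqrt{\log p/n}$.*

*c) If all nonzero entries of $R$ exceed $2\eta$ in magnitude, thresholding $\widehat R$ at $\eta$ recovers its support and signs.*

**Remark 1 (Sample and time complexity):** Under (A.1⁺), the margin in Lemma 1(b) does not depend on $p$. For fixed $d,s,\Lambda$ and minimum signal strengths, $O(\log p)$ samples therefore suffice. At this sample size the running time is polynomial in $p$, with an exponent independent of $d$ and $s$.

**Remark 2 (Comparison with the earlier decomposition method):** The program of Janzamin and Anandkumar (2012) has better dependence on $d$ within its model class. Theorem 3 removes its support, sign, equal-magnitude and incoherence conditions. Theorem 4 replaces them by conditions on the Markov component alone.

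## 5. Conclusion

Deciding whether two sparsity patterns determine the covariance decomposition is as hard as deciding whether a real polynomial system has no solution, even at bounded degree. Estimating the covariance is nevertheless tractable for all bounded-degree patterns, and local expansion suffices to separate the components. Our expansion condition is only sufficient, and the algorithm is exponential in $d$. The complexity of identifiability when $G_R$ has no edges is not settled here.

## Appendix A. Proof of Theorem 1

The set of parameters $(J,R)$ admitting a second decomposition has an existential description of polynomial size. One quantifies over the second pair, the two inverses, and Cholesky factors. Identifiability fails exactly when this semialgebraic set has full dimension. Deciding whether an existentially defined real set has dimension at least a given integer is in $\exists\mathbb R$ (Koiran, 1999; see Dörfler et al., 2024, Lemma 9). This proves membership in $\forall\mathbb R$.

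For hardness, we encode nonnegativity of a polynomial in a system of inner products, and then encode that system in two graphs.

### A.1. Nonnegativity with Bounded Occurrence

A *formula* is a binary tree with gates $+,-,\times$, whose leaves are variables or the constant $1$.

**Lemma 2.** *It is $\forall\mathbb R$-hard to decide whether a formula $g$ is nonnegative everywhere, even if each variable occurs at most ten times.*

*Proof.* It is $\exists\mathbb R$-hard to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$ (Abrahamsen et al., 2018).

Give each occurrence its own variable, and connect the copies of each original variable by a chain of equalities. For each copy $x$, add the equation $z_x^2-(2x-1)(2-x)=0$ with a new variable $z_x$. Let $f$ be the sum of squares of all these equations. It is a coercive quartic, and its minimum is zero exactly when the system is solvable.

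If $\min f>0$, then $\min f>2^{-2^\ell}$ for a suitable $\ell$ polynomial in the input size. Indeed, for a quartic in $\nu$ variables with $b$-bit coefficients, quantifier elimination describes its range by integer polynomials of degree $2^{O(\nu)}$ and bit size $b2^{O(\nu)}$ (Basu et al., 1996). The minimum is a root of one of these nonzero polynomials, so Cauchy's root bound applies.

In new variables, define
$$h(y)=(4y_0-1)^2+16\sum_{i=1}^{\ell}(y_i-y_{i-1}^2)^2+4y_\ell^4-y_\ell^2.$$
This is negative at $y_i=4^{-2^i}$.

Suppose $h(y)<0$, and put $e=|y_\ell|$. Then $e<1/2$, while $|y_0-1/4|$ and all $|y_i-y_{i-1}^2|$ are less than $e/4$. Let $a_0=1/4$ and $a_i=2a_{i-1}^2$. By induction $|y_i|\le a_i+e/2$, because
$$(a_{i-1}+e/2)^2+e/4\le2a_{i-1}^2+e^2/2+e/4\le a_i+e/2.$$
Hence $e\le2a_\ell=2^{-2^\ell}$, and $-2^{-2^\ell}\le\inf h<0$.

It follows that $g=f+h$ is nonnegative exactly when the system is unsolvable. Written with powers as products, $g$ uses each variable at most ten times. ∎

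### A.2. Systems of Inner Products

A *loading system* consists of a support pattern for a rectangular matrix $U$ and a set of *monitored* pairs of distinct rows. A real matrix $U'$ with this pattern *matches* $U$ if every monitored pair has the same inner product in both matrices. Call $U$ *rigid* if every matching matrix is obtained from it by changing signs of columns.

**Proposition 1.** *Given $g$ as in Lemma 2, one can construct in polynomial time a loading system, with boundedly many entries in each row and column, such that:*

*a) If $g\ge0$, every $U$ whose permitted entries are all nonzero is rigid.*

*b) Otherwise, every $U$ in some nonempty open set has a matching $U'$ that has no zero column and is not obtained by sign changes.*

*Proof.* Assume that all permitted entries of $U$ are nonzero. For a matching $U'$, write $\delta=U'-U$. Each row below has only the entries stated, and only the stated pairs are monitored.

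**Fixed and free entries.** All columns but two are *ordinary*. Each ordinary column has three anchor rows, supported on that column alone and monitored pairwise. Their entries are determined up to a common sign. Change the sign of the column of $U'$ so that they agree with those of $U$.

Monitoring any other row with one anchor forces its entry in this column to be unchanged. We call such an entry *fixed*. An entry without this constraint is *free*.

**Cells and links.** A *cell* has its own four ordinary columns $0,1,2,3$, and a row $E$ with fixed entries in $1,2,3$. A *point* of the cell is a row $P$ with a fixed entry in column $0$ and free entries in some of $1,2,3$. Its coordinates are
$$P[c]=\delta_{Pc}/U_{P0}.$$
A *terminal* is a point whose only free entry is in column $1$. Its *value* is $P[1]$. Monitoring a point with $E$ imposes

$$\sum_{c=1}^3U_{Ec}P[c]=0.\tag{5}$$

To *link* points $P,P'$ in column $c$, add a row $H$ that is fixed in $c$ and free in $0$, and monitor it with both points. The two equations are
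$$P[c]=-\delta_{H0}/U_{Hc}=P'[c].$$
Thus the link enforces equality and determines its own free entry.

**Addition.** Let terminals $X,Y,Z$ have values $x,y,z$. Add points $P,P_2,P_3$, free in $\{1,2,3\}$, $\{1,2\}$ and $\{1,3\}$ respectively, and monitor each with $E$. Link them in column $1$ to $X,Y,Z$ respectively. Link $P$ to $P_2$ in column $2$, and to $P_3$ in column $3$.

Equation (5) for $P_2$ and $P_3$ gives
$$U_{E2}P[2]=-U_{E1}y,\qquad U_{E3}P[3]=-U_{E1}z.$$
Equation (5) for $P$ then becomes $x=y+z$. Permuting the terminals gives subtraction.

**Multiplication by a variable.** Give each variable of $g$ one cell, with an extra row $E'$ fixed in columns $1,2$. Given terminals $X,Y$ in this cell, add points $P,P'$ free in $\{1,2\}$. Monitor $P$ with $E'$ and $P'$ with $E$. Link them to each other in column $2$, and to $X,Y$ respectively in column $1$. The resulting constraint is

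$$y=\theta x,\qquad\theta=\frac{U_{E2}U_{E'1}}{U_{E1}U_{E'2}}.\tag{6}$$

Repeating this gadget in the same cell uses the same $\theta$. The values of $\theta$ in different cells can be chosen independently among the nonzero reals.

**Bridges.** Consider two cells, containing columns $0,1$ and $0',1'$ respectively. A *bridge* has a row $Q$ fixed in $\{0,1'\}$ and a row $Q'$ fixed in $\{1,0'\}$. To join terminals $X,X'$ across it, add two rows:

- $H$, fixed in $1$ and free in $\{0,1'\}$;
- $H'$, fixed in $1'$ and free in $\{1,0'\}$.

Monitor $(X,H)$, $(H,Q)$, $(H,H')$, $(H',Q')$ and $(H',X')$. Solving these five linear equations in order gives

$$x'=\lambda x,\qquad\lambda=-\frac{U_{Q0}U_{Q'1}}{U_{Q1'}U_{Q'0'}}\ne0.\tag{7}$$

Each bridge will join two pairs of terminals, using the same $Q,Q'$ and hence the same $\lambda$.

In each gadget above, the equations are solvable exactly when the stated relation between terminal values holds. All its other free entries are then uniquely determined.

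**Evaluating the formula.** We give each node of the formula an input and an output terminal in a common cell. A variable leaf uses a new copy of (6) in that variable's cell. A leaf $1$ uses two linked terminals in a new cell.

Each gate has a new cell and a bridge to each child. The bridge joins the child's input and output to two terminals in the gate's cell, so the factor $\lambda$ cancels. For a product, connect the two children in series through an intermediate terminal. For a sum or difference, give them the same input and combine their outputs by the addition gadget.

By induction, each input value at the root extends to exactly one solution, and that solution satisfies

$$x_{\rm out}=g(\theta)\,x_{\rm in}.\tag{8}$$

**Testing the sign.** We now add the two special columns $b,\bar b$. Each has two anchor rows, supported on that column alone and monitored together. In $U'$, the first anchor entry is multiplied by some nonzero number and the second by its reciprocal. After sign changes, call the first multipliers $\rho>0$ and $\bar\rho>0$. By monitoring a row with the opposite anchor, we can force its entry to be multiplied by either the multiplier or its reciprocal.

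Add rows $A,B$, fixed in columns $0,1$ of the root cell. In column $b$, give them entries with multipliers $\rho$ and $1/\rho$ respectively. In column $\bar b$, give both an entry with multiplier $\bar\rho$.

The following *port* transfers such a multiplier to a terminal $X$ of the root cell. We describe it for $(A,b)$, writing $\sigma$ for the multiplier. Add a row $P$ that is free in $1$ and has multiplier $\sigma$ in $b$. Add a row $H$ that is fixed in $1$ and free in $\{0,b\}$. Put $\xi=\sigma U'_{Hb}-U_{Hb}$. Monitoring $(P,A)$, $(P,H)$, $(H,A)$ and $(H,X)$ gives

$$\begin{aligned}
(\sigma^2-1)U_{Pb}U_{Ab}+\delta_{P1}U_{A1}&=0,& U_{Pb}\xi+\delta_{P1}U_{H1}&=0,\\
U_{Ab}\xi+\delta_{H0}U_{A0}&=0,& \delta_{H0}U_{X0}+U_{H1}\delta_{X1}&=0.
\end{aligned}$$

These equations have a unique solution, with terminal value

$$x=(\sigma^2-1)\frac{U_{Ab}^2}{U_{A0}U_{A1}}.\tag{9}$$

Attach the ports for $(A,b)$ and $(A,\bar b)$ to the root's input and output respectively. Attach the ports for $(B,b)$ and $(B,\bar b)$ to one common new terminal. Put
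$$\alpha=U_{Ab}^2/U_{A\bar b}^2>0,\qquad \gamma=U_{Bb}^2/U_{B\bar b}^2>0.$$
By (8) and (9), matching matrices up to column signs correspond exactly to the positive solutions of

$$\bar\rho^2-1=\gamma(\rho^{-2}-1)=\alpha g(\theta)(\rho^2-1).\tag{10}$$

The solution $\rho=\bar\rho=1$ gives $U'=U$. Any other solution requires $\alpha g(\theta)\rho^2=-\gamma$, which is impossible if $g\ge0$. This proves (a).

If $g$ takes a negative value, the condition $\alpha g(\theta)<-\gamma$ defines a nonempty open set of matrices $U$. On it, $\rho^2=-\gamma/(\alpha g(\theta))\in(0,1)$ gives a second solution, with $\bar\rho^2>1$. Its anchors are nonzero. This proves (b).

Finally, each cell takes part in boundedly many gadgets, since each variable has at most ten occurrences. All row and column sizes are therefore bounded by an absolute constant. ∎

### A.3. From Inner Products to Sparse Graphs

We realize each column as a vertex whose elimination contributes a rank-one term to a Schur complement, as for latent variables (Chandrasekaran et al., 2012). Hiding this vertex completely would make $G_R$ dense. Auxiliary vertices let us obtain the same freedom while hiding only boundedly many covariances.

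Let $I_a$ be the set of rows with an entry in column $a$. Create a vertex for every row and every column. For each column $a$, also create a private set $D_a$ of $|I_a|-1$ auxiliary vertices. Let $O$ consist of all row vertices and auxiliary vertices.

- To form $G_M$, make each $\{a\}\cup I_a\cup D_a$ a clique, and then delete the edges between monitored rows. At every $o\in O$, attach a five-cycle consisting of $o$ and four new vertices.
- To form $G_R$, join $a$ to all vertices of the five-cycles attached at $D_a$, including $D_a$ itself.

These graphs satisfy the restrictions of Theorem 1. To a precision matrix $J$ we associate the loading matrix
$$U_{oa}=-J_{oa}/\sqrt{J_{aa}},\qquad o\in I_a.$$
For generic $J$, we now find all $J'\succ0$ supported on $G_M$ for which $C-C'$ is supported on $G_R$, where $C'=J'^{-1}$.

**The cycles determine the variances.** Each five-cycle meets the rest of $G_M$ in one vertex, so its marginal law is Markov on that cycle. All its off-diagonal covariances agree in $C$ and $C'$.

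Let $v$ be a vertex of the cycle, with neighbors $i,j$ on it, and let $l,l'$ be the other two vertices. The coefficients of the regression of $v$ on $i,j$ satisfy
$$C_{vh}=\lambda_iC_{ih}+\lambda_jC_{jh},\qquad h\in\{i,j,l,l'\}.$$
Generically $\det C_{\{i,j\},\{l,l'\}}\ne0$. To see this, retain only the two edges between these pairs. The equations for $h=l,l'$ then determine the coefficients. Since generically $\lambda_i\ne0$, the equation for $h=i$ determines $C_{ii}$.

Thus $C$ and $C'$ agree on all non-column vertices, including the diagonal. If $x$ lies on the cycle at $o$, then $C_{ax}=C_{ao}C_{ox}/C_{oo}$, and likewise for $C'$. We may therefore marginalize out the four new vertices of every cycle. This changes only diagonal entries of $J$ on $O$.

**The remaining freedom.** Put $\Omega=(C_{OO})^{-1}$, which is common to both models. The column vertices are conditionally independent given $O$. Vertex $a$ has conditional variance $1/J_{aa}$ and a regression vector $\beta_a$ supported on $I_a\cup D_a$. The $O\times O$ block of the precision matrix is
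$$\Omega+\sum_aJ_{aa}\beta_a\beta_a^T,$$
and column $a$ of $U$ is $\sqrt{J_{aa}}\,\beta_a|_{I_a}$.

Any choice of $J'_{aa}>0$ and of $\beta'_a$ supported on $I_a\cup D_a$ defines a nonsingular Gaussian law. Its precision matrix is supported on $G_M$ exactly when $U'$ matches $U$.

The covariance of $a$ with $O$ is $C_{OO}\beta_a$. It changes only on $D_a$ exactly when

$$\beta'_a=\beta_a+\Omega z_a\quad\text{for some $z_a$ supported on }D_a.\tag{11}$$

Such a $\beta'_a$ is automatically supported on $I_a\cup D_a$. For distinct columns $a,a'$, equation (11) also gives
$$C'_{aa'}-C_{aa'}=z_a^T\beta_{a'}+\beta_a^Tz_{a'}+z_a^T\Omega z_{a'}=0,$$
since each term vanishes by the support conditions. Hence matching and (11) are the only constraints.

Define the square matrix $M_a=[\,\beta_a|_{I_a},\ \Omega_{I_aD_a}\,]$. Under (11),

$$U'_a=\sqrt{J'_{aa}}\;M_a\binom{1}{z_a}.\tag{12}$$

Here $\Omega_{I_aD_a}=J_{I_aD_a}-J_{aa}\,\beta_a|_{I_a}(\beta_a|_{D_a})^T$. The entries of $J_{I_aD_a}$ are free parameters that do not enter $U$ or $\beta_a$. In particular, $M_a$ is generically invertible.

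**The two cases.** Suppose $g\ge0$. Then generically $U$ is rigid, so $U'_a=\pm U_a$. Equation (12) forces $J'_{aa}=J_{aa}$ and $z_a=0$. Thus $J'=J$, and the pair of graphs is generically identifiable.

Suppose instead that $g$ takes a negative value. The matrices $J$ whose loading matrix lies in the set of Proposition 1(b) form a nonempty open set. Indeed, any $U$ is attained by taking $J_{aa}=1$ and the other diagonal entries large.

Let $U'$ be the second solution of (10), which depends only on $U$. The first coordinate of $M_a^{-1}U'_a$ is
$$c_a=\det[\,U'_a,\ \Omega_{I_aD_a}\,]/\det M_a.$$
Since $U'_a\ne0$, this is nonzero for almost every $J_{I_aD_a}$. We can then solve (12), after changing the sign of $U'_a$ if necessary, with $J'_{aa}=c_a^2$. This gives $J'\ne J$.

For all $R$ in a nonempty open set, obtained by taking its diagonal large, $R'=R+C-C'$ is positive definite. By Fubini's theorem, uniqueness fails on a set of positive measure. Lemma 2 completes the proof. ∎

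## Appendix B. Proofs of Lemma 1 and Theorem 2

### B.1. Proof of Lemma 1

**a)** We first check that a square submatrix of a generic $J$ is nonsingular whenever its support has a perfect matching. Direct each matched pair from its row index to its column index. This gives vertex-disjoint paths and cycles. Set the symmetric entries along the paths, and the diagonal entries on the cycles, to one. Set all other entries to zero. Each path then contributes a triangular block with unit diagonal, so the minor is a nonzero polynomial. Assume from now on that $J$ avoids the zeros of all these minors.

Fix $v$ and a set $Z$ of size $\deg v+1$. We claim that if $x$ is $t$-sparse and $Jx$ vanishes outside $Z$, then $x_v=0$ or $x\in\mathbb Re_v$.

Otherwise, $v$ lies in a minimal dependent set $T\subseteq\operatorname{supp}x$ of columns of $J_{Z^c,\cdot}$. By Hall's theorem, $|N[T]\setminus Z|<|T|$, so $|\partial T|\le\deg v$. Condition (A.1) forces $T=\{v\}$, and hence $Z=N[v]$.

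Then $x-x_ve_v$ is another nonzero dependence. It contains a minimal dependent set $T'$ not containing $v$. Hall's theorem gives
$$|N[T'\cup\{v\}]|\le|T'|-1+|Z|,$$
so $T'\cup\{v\}$ violates (A.1). This proves the claim.

Fix a set of at most $t$ coordinates. The vectors supported there with $(Jx)_{Z^c}=0$ form a subspace. By the claim, it is contained in $\{x_v=0\}$ or in $\mathbb Re_v$. The minimum in (3) is therefore at most the distance from $x$ to this subspace, which is at most a constant times $\|(Jx)_{Z^c}\|_\infty$. There are finitely many choices of coordinates, $v$ and $Z$. Taking $Z$ to index the largest entries of $Jx$ proves (3) for some $\tau>0$.

**b)** Put $\vartheta=\kappa/(2\Lambda k)$, and let $\mu>0$ be the minimum in (3). At most $t-2$ nonzero entries of $x$ have magnitude below $\mu$. So for some $0\le i\le t-2$, no entry has magnitude in $[\mu\vartheta^{i+1},\mu\vartheta^i)$.

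The set $T=\{a:|x_a|\ge\mu\vartheta^i\}$ contains $v$ and another vertex. Entries of $x$ outside $T$ contribute at most $\Lambda k\mu\vartheta^{i+1}=\kappa\mu\vartheta^i/2$ to any entry of $Jx$.

The contribution from $T$ has magnitude at least $\kappa\mu\vartheta^i$ at each vertex of $\partial_1T$. The same holds at some vertex of $T$, since $J_{TT}\succeq I/\Lambda$. Thus at least $\deg v+2$ entries of $Jx$ have magnitude at least $\kappa\mu\vartheta^i/2\ge\vartheta^t\mu$. The entrywise requirement of Definition 2 holds because $\vartheta^t\le\kappa\le1/\Lambda$. ∎

### B.2. Proof of Theorem 2

Let $(J',R')$ be feasible for (2), and put $X=CJ'$. Then
$$J'_j=JX_j,\qquad X_j=e_j+(R'-R)J'_j.$$
Since $X$ is invertible, there is a permutation $\pi$ with $X_{\pi(j),j}\ne0$ for every $j$.

If $J'_j$ has at most $k$ nonzero entries, then $X_j$ is $t$-sparse. By (3), $J'_j$ then has at least $\deg\pi(j)+1$ nonzero entries, with equality only if $X_j$ is a multiple of $e_{\pi(j)}$. If $J'_j$ has more than $k$ nonzero entries, the same inequality holds strictly. Summing over $j$ shows that $J$ is optimal, and that any optimal $J'$ has $X_j=c_je_{\pi(j)}$ for all $j$.

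In that case $C=XC'$ gives
$$e_{\pi(j)}-c_je_j=Jx,\qquad x=c_j(R-R')_j.$$
The vector $x$ is $t$-sparse. If it were nonzero, Definition 2 and the lower bound on the degrees would give $Jx$ at least three nonzero entries. Hence $x=0$, so $X=I$ and $(J',R')=(J,R)$. ∎

## Appendix C. Proofs of Theorems 3 and 4

We have $\|\Sigma\|\le2\Lambda$. Bernstein's inequality for products of Gaussians and a union bound give $\|\widehat\Sigma-\Sigma\|_\infty\le\varepsilon$ with probability at least $1-1/p$. We work on this event. The sample size ensures $\varepsilon\le1/(2k\Lambda)$.

### C.1. Two Properties of the List

**Every listed vector is nearly a sparse combination of columns of $J$.** For $w\in\mathcal W$, put
$$x_w=u_w-Rw,\qquad z_w=J(\Sigma w-u_w)=w-Jx_w.$$
The vector $x_w$ has at most $m+ks=t-1$ nonzero entries. Since $\|\Sigma w-u_w\|_\infty\le6\sqrt k\,\varepsilon$, we have $\|z_w\|_\infty\le6\Lambda k\varepsilon$.

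Define $\Gamma(i)=N[\{i\}\cup\operatorname{supp}R_i]$. Each $\Gamma(i)$ has at most $2m$ elements, and each vertex lies in at most $2m$ of these sets. Moreover, $\operatorname{supp}z_w\subseteq\bigcup_{i\in S_w}\Gamma(i)$ and $|S_w|\le2m$. Therefore

$$\|w-Jx_w\|=\|z_w\|\le\zeta:=12\Lambda km\varepsilon.\tag{13}$$

**Every column of $J$ is nearly a combination of listed vectors.** Round $J_v/\Lambda$ towards zero on the grid, obtaining $w^v$. Split $w^v$ into at most $k$ *pieces*, according to the connected components of its support in $\widehat G$.

Let $B_v=\operatorname{supp}(e_v+RJ_v)$, so $|B_v|\le m$. For $l\notin B_v$, the rounding and sampling errors give $|(\widehat\Sigma w^v)_l|\le3\sqrt k\,\varepsilon$. All indices $i\in\operatorname{supp}w^v$ with $|\widehat\Sigma_{li}|>2\varepsilon$ lie in one piece. The other pieces together contribute at most $2\sqrt k\,\varepsilon$ in absolute value.

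Thus every piece $w$ satisfies $|(\widehat\Sigma w)_l|\le5\sqrt k\,\varepsilon$ outside $B_v$. It belongs to $\mathcal W$, and $\operatorname{supp}u_w\subseteq B_v$.

### C.2. Proof of Theorem 3

To show feasibility, let $\mu_w$ count the occurrences of $w$ as a piece. The matrix with columns $w^v$ is within $k\varepsilon/\Lambda$ of $J/\Lambda$ in operator norm. Its smallest singular value is therefore at least $1/(2\Lambda^2)$. By Cauchy–Schwarz,
$$F\succeq\frac1k\sum_vw^v(w^v)^T\succeq\frac{I}{4k\Lambda^4}.$$
Each vertex lies in at most $k$ sets $N[v]$ and at most $m$ sets $B_v$. The sums in (4) are thus at most $k+km\le2km$. Both constraints hold with a factor two to spare, so an approximate semidefinite solver finds a feasible point in polynomial time.

Now take any feasible weights. Let $V$ and $Z$ have columns $\sqrt{\mu_w}\,w$ and $\sqrt{\mu_w}\,z_w$. For every vector $y$,
$$\|Z^Ty\|^2\le\zeta^2\sum_ly_l^2\sum_{w:\,l\in\operatorname{supp}z_w}\mu_w\le8km^2\zeta^2\|y\|^2.$$
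Since $F=VV^T$ and $\Sigma w-u_w=Cz_w$,
$$\Sigma-\Big(\sum_w\mu_wu_ww^T\Big)F^{-1}=CZV^T(VV^T)^{-1}.$$
Its norm is at most
$$\Lambda\cdot\sqrt{8k}\,m\zeta\cdot\sqrt{8k}\,\Lambda^2=96k^2m^2\Lambda^4\varepsilon.$$
Symmetrization does not increase the error.

Each row of $\widehat\Sigma$ has at most $(2\Lambda/\varepsilon)^2$ entries exceeding $2\varepsilon$ in magnitude. Hence $\widehat G$ has maximum degree at most $(2\Lambda/\varepsilon)^4$. Enumerating connected supports and grid vectors produces $p(2\Lambda/\varepsilon)^{O(k)}$ candidates, which gives the running time. ∎

### C.3. Proof of Theorem 4

Write $a\lesssim\varepsilon$ if $a\le(\Lambda m/\tau)^{O(1)}\varepsilon$, with an absolute exponent. By the choice of $c_1$, each such quantity below is smaller than any fixed power of $\tau/(\Lambda m)$ that we need.

**The rounded columns are listed.** Let $w\in\mathcal W$ be supported in $N[v]$. By (13), for every scalar $c$ the entries of $J(x_w+ce_v)$ outside $N[v]$ have magnitude at most $\zeta$. Applying (3) with $c$ large gives $\max_{a\ne v}|(x_w)_a|\le\zeta/\tau$. Hence $w$ is within distance $\lesssim\varepsilon$ of a multiple of $J_v$.

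A proper piece of $w^v$ vanishes somewhere on $N[v]$, so it would have norm $\lesssim\varepsilon$. But all entries of $w^v$ on $N[v]$ have magnitude at least $\tau/(2\Lambda)$. Therefore $w^v$ is a single piece. It lies in $\mathcal W$ and has support $N[v]$.

**Step 3 finds the columns.** Let $w\in\mathcal W$ have $j$ nonzero entries. Apply (3) and (13) to each $v$ with $\deg v+1\ge j$. This shows that one of the following holds:

1. $w$ is within distance $\lesssim\varepsilon$ of $c_vJ_v$, for some scalar $c_v$ and some $v$ with $\deg v+1\ge j$.
2. $w$ is within distance $\lesssim\varepsilon$ of $\operatorname{span}\{J_a:\deg a+1<j\}$.

In the first case, if $\|w\|\ge1/(2\Lambda^2)$, then $1/(4\Lambda^3)\le|c_v|\le2\Lambda$. The support of $w$ then contains $N[v]$, and so equals it. We say that such a $w$ *represents* $v$.

We prove by induction along the scan that the kept vectors represent distinct vertices, and that $v$ is represented once $w^v$ has been examined.

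The errors of the vectors kept so far form a matrix with at most $k$ nonzero entries per row and column. Its operator norm is $\lesssim\varepsilon$. Since $J\succeq I/\Lambda$, the projection onto their span is within $\lesssim\varepsilon$ of the projection onto the span of the represented columns of $J$.

A vector of the second kind is therefore rejected, because all vertices with $\deg a+1<j$ are already represented. A vector of the first kind is rejected if its vertex is already represented. If $v$ is not yet represented, $J_v/\Lambda$ is at distance at least $1/\Lambda^2$ from the span of all other columns of $J$. So $w^v$ is kept and represents $v$. This completes the induction.

**Step 4 finds the labels and scales.** Up to the order of columns, $\|W-J\operatorname{diag}(c_v)\|\lesssim\varepsilon$. The row $y^T$ of $W^{-1}$ belonging to $v$ thus satisfies $\|y-C_v/c_v\|\lesssim\varepsilon$.

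Taking $i=v$ and $c$ nearest to $c_v$ gives an objective value $\lesssim\varepsilon$, since $\Sigma_v-C_v=R_v$ is $s$-sparse. For any minimizer $(i,c)$, put
$$h=e_i-(c/c_v)e_v.$$
Then $Ch$ is entrywise within $\lesssim\varepsilon$ of some $2s$-sparse vector $x$. Hence $\|h-Jx\|_\infty\lesssim\varepsilon$.

The vector $h$ has at most two nonzero entries. Applying (3) at the largest entry $x_a$ of $x$ shows that all other entries of $x$ have magnitude $\lesssim\varepsilon$. Since $J_a$ has at least three entries of magnitude at least $\tau$, also $|x_a|\lesssim\varepsilon$. Thus $\|h\|_\infty\lesssim\varepsilon$, which forces $i=v$ and $|c/c_v-1|\lesssim\varepsilon$.

Each estimated column therefore has support $N[v]$ and error $\lesssim\varepsilon$. This proves (a) and gives $\|\widehat J-J\|\lesssim\varepsilon$. Finally,
$$\|\widehat R-R\|_\infty\le\varepsilon+\|\widehat J^{-1}-J^{-1}\|\lesssim\varepsilon.$$
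This proves (b), and (c) follows. ∎
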